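# Optimal Corralling of Stochastic Bandit Algorithms from Expected Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of combining stochastic bandit algorithms when only a bound on the expected regret of each is known. For base algorithms with bounds $\sqrt{k_it}$ and gaps $\Delta_i$, we give a corralling algorithm whose regret is at most $1+\gamma$ times that of the best base algorithm plus $O\big(\sum_{i\ne i^*}\frac{k_i}{\Delta_i}\log(2+T\Delta_i^2/k_i)\big)$, for any fixed $\gamma>0$. Its worst-case regret is $O(\sqrt{T\sum_ik_i})$, with no logarithmic factor. It needs neither stability nor high-probability guarantees, and it extends to other regret rates. For binary rewards, we also determine the exact coefficient of $\log T$ in the cost of ruling out a suboptimal base algorithm, on every instance. For large $k_i$, its worst-case value is $(2.455\ldots+o(1))\,k_i/\Delta_i$.

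## 1 Introduction

We consider *corralling* in a stochastic environment. In every round, a learner delegates the choice of an arm to one of $K$ bandit algorithms and sees only the resulting reward. It competes against the best arm available to any of them. An example is a platform that routes customers to vendors, each of which runs its own private recommendation algorithm.

The difficulty is that a base algorithm may earn little because its arms are poor, or because it has not yet found its best arm. A bound on expected regret does little to separate these cases. It allows the best algorithm to be stuck for a long time with a probability that is only polynomially small. We ask what this ambiguity costs.

**Related work.** Agarwal et al. (2017) introduced corralling. Our starting point is the work of Arora, Marinov and Mohri (2021), who gave two gap-dependent guarantees from expected regret bounds. The first runs $\Theta(\log T)$ copies of each base algorithm. It has a $\log^2T$ gap term and multiplies the regret of the best algorithm by $\log T$. The second avoids this multiplier, but has a $\log^5T$ gap term and requires stability under importance weighting. They ask whether $\log^2T$ is necessary, and suggest that $\sum_ik_i\log T/\Delta_i$ may be the right overhead.

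Cutkosky, Das and Purohit (2020) and Kao, Wei and Subramanian (2022) obtain that overhead under a stronger assumption. To get an expected regret bound from their results, the base guarantees must hold at all times with probability about $1-1/T$. For guarantees in expectation, Cutkosky et al. again duplicate each algorithm and lose logarithmic factors. Regret balancing (Pacchiano et al., 2020; Cutkosky et al., 2021) also relies on high-probability bounds, and the reduction of Dann, Wei and Zimmert (2023) relies on stability.

The table compares the guarantees up to constants. Here $R^*$ is the expected regret of the best base algorithm run alone.

| | Base guarantee | Gap-dependent regret | Worst case |
|---|---|---|---|
| Arora et al., Thm. 4.2 | $\sqrt{k_it\log t}$, expected | $R^*\log T+\sum\frac{k_i}{\Delta_i}\log^2T$ | $\sqrt{KT\max k_i}\,\log^{3/2}T$ |
| Arora et al., Thms. 5.2, 5.3 | $\sqrt{k_it}$, expected and stable | $R^*+\sum\frac{k_i}{\Delta_i}\log^5T$ | $\sqrt{T\sum k_i}\,\log^2T$ |
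| Cutkosky et al. (2020); Kao et al. | $\sqrt{k_it\log T}$, high probability | $R^*+\sum\frac{k_i}{\Delta_i}\log T$ | $\sqrt{T\log T\sum k_i}$ |
| This paper | $\sqrt{k_it\log t}$, expected | $R^*+\sum\frac{k_i}{\Delta_i}\log\frac{8k_i}{\Delta_i}\log T$ | $\sqrt{T\log T\sum k_i}$ |
| This paper | $\sqrt{k_it}$, expected | $R^*+\sum\frac{k_i}{\Delta_i}\log\big(2+\frac{T\Delta_i^2}{k_i}\big)$ | $\sqrt{T\sum k_i}$ |

**Contributions.** In Section 3, we prove a lower bound $C_i\log T$ on the regret caused by each suboptimal base algorithm, and we evaluate $C_i$. This shows that the coefficients of $\log T$ in the last two rows are optimal up to constants. In particular, the factor $\log(k_i/\Delta_i)$ is necessary, so the high-probability results do not carry over to expected guarantees.

In Section 4, we give our main result, a finite-time bound that improves both stochastic guarantees of Arora et al. at once, without stability. In Section 5, we give a second algorithm that attains the constants $C_i$ exactly. Proofs are in the appendices.

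## 2 Preliminaries

There are $K\ge2$ base algorithms $\mathcal A_1,\dots,\mathcal A_K$, each playing stochastic arms with rewards in $[0,1]$. Let $\mu_i$ be the largest mean available to $\mathcal A_i$. Let $\mu^*=\mu_{i^*}=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

As in the first algorithm of Arora et al., the corralling algorithm knows the horizon $T$ and may start independent copies of the base algorithms. In round $t$ it advances one copy by one step, and both observe the reward $X_t$. Its regret is
$$\mathbb E[R(T)]=T\mu^*-\mathbb E\sum_{t\le T}X_t .$$

Let $R_i(t)$ be the pseudo-regret of a copy of $\mathcal A_i$ after $t$ of its own steps, that is, the sum of $\mu_i$ minus the mean of the arm played. It is nondecreasing in $t$. Each $\mathcal A_i$ comes with a known *promise* $\bar R_i:[1,\infty)\to[1,\infty)$ such that
$$\mathbb E[R_i(t)]\le\bar R_i(t).\tag{1}$$
We assume that, for some $\beta\in[1/2,1)$, the function $\bar R_i(t)/\sqrt t$ is nondecreasing and $\bar R_i(t)/t^\beta$ is nonincreasing. Examples with $k_i\ge1$ are $\sqrt{k_it}$, $\sqrt{k_it\log(8t)}$ (with $\beta=3/4$) and $k_it^\beta$.

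**Notation.** The letter $c$ denotes constants that depend only on $\beta$. For $\epsilon\in(0,1]$, let $n_i(\epsilon)$ be the unique solution of $\bar R_i(n)=\epsilon n$. The two monotonicity conditions give, for $u\ge1$,
$$n_i(\epsilon)\ge\epsilon^{-2},\qquad u^2n_i(\epsilon)\le n_i(\epsilon/u)\le u^{1/(1-\beta)}n_i(\epsilon).\tag{2}$$
For $\sqrt{k_it}$ we have $n_i(\epsilon)=k_i/\epsilon^2$. For $\sqrt{k_it\log(8t)}$ we have $n_i(\epsilon)=\Theta(k_i\log(8k_i/\epsilon)/\epsilon^2)$.

The *shortfall* of a set of rounds is the sum of $\mu^*-X_t$ over them. We write $\mathrm{Reg}_i(T)$ for the expected shortfall of the rounds given to copies of $\mathcal A_i$.

Along any adaptive sequence of plays, let $\zeta_s$ be the sum of the first $s$ differences between reward and arm mean, with either sign. The Hoeffding and Ville inequalities give
$$\mathbb P[\zeta_\ell\ge\epsilon\ell]\le e^{-2\epsilon^2\ell},\qquad \mathbb P[\exists s:\zeta_s\ge a+\epsilon s/2]\le e^{-4\epsilon a}.\tag{3}$$

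## 3 Lower bounds with expected regret guarantees

In this section and in Section 5, rewards are binary, $\mu^*<1$, and $\Delta_i>0$ for $i\ne i^*$.

A corralling algorithm is *consistent* if, for all $a,\eta>0$, there is $T_0$ such that
$$\mathbb E[R(T)]\le T^a\big(1+\mathbb E[R_{i^*}(T)]\big)$$
for all $T\ge T_0$ and all instances that satisfy (1) and have gaps at least $\eta$. This holds for any guarantee of the form $\mathrm{polylog}(T)\,(\mathbb E[R_{i^*}(T)]+\sum_{i\neq i^*} k_i/\Delta_i)$.

Seen from outside, a base algorithm is a function $q:\{0,1\}^*\to[0,1]$, where $q(h)$ is the probability of reward $1$ after the reward history $h$. Write $q(1|h)=q(h)$ and $q(0|h)=1-q(h)$. Let $\mathcal Q_i(v)$ be the set of $q$ that have a *witness* $\mu\in[v,1]$, meaning that
$$q(h)\le\mu\ \text{ for all }h,\qquad t\mu-\mathbb E_q\sum_{s\le t}X_s\le\bar R_i(t)\ \text{ for all }t .$$
Each such $q$ is realized by a base algorithm satisfying (1). It has two arms with means $\mu$ and $0$, and plays the first with probability $q(h)/\mu$.

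Fix $i\neq i^*$ and let $p\le\mu_i$ be the function describing $\mathcal A_i$. A *plan* is a finitely supported $w:\{0,1\}^*\to[0,\infty)$ with $w(hx)\le w(h)p(x|h)$ for all $h$ and $x\in\{0,1\}$. It records how often a copy with history $h$ is played. With $\mathrm{kl}$ the binary relative entropy, define
$$\mathrm{cost}(w)=\sum_hw(h)(\mu^*-p(h)),\qquad I(w,q)=\sum_hw(h)\,\mathrm{kl}(p(h),q(h)),$$
$$C_i=\inf\{\mathrm{cost}(w):\ w\text{ is a plan with }I(w,q)\ge1\text{ for all }q\in\mathcal Q_i(\mu^*)\}.\tag{4}$$
This is a program in the style of Lai and Robbins (1985) and Graves and Lai (1997). Its variables decide when to abandon a copy and start a new one.

**Theorem 3.1.** *Every consistent corralling algorithm satisfies $\liminf_{T\to\infty}\mathrm{Reg}_i(T)/\log T\ge C_i$ for all $i\ne i^*$.*

Let $c_\star=\min_{x>0}x/(1-e^{-x})^2=2.455\ldots$

**Theorem 3.2.**

*(a) On every instance, $C_i\le c\,\Delta_in_i(\Delta_i)$. If all arms of $\mathcal A_i$ have the same mean, then $C_i\ge\Delta_in_i(\Delta_i)$.*

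*(b) Let $\bar R_i(t)=\sqrt{kt}$. Then $C_i\le(c_\star+o(1))k/\Delta_i$ as $k\to\infty$, uniformly over instances. If all arms of $\mathcal A_i$ have the same mean, then $C_i\ge c_\star k/\Delta_i$.*

The hard alternative imitates $\mathcal A_i$ for a while and then moves to a better arm, as in the lower bounds of Arora et al. We make the time of the move geometric. Every play then reveals the same small amount of information, however the plays are divided among copies.

## 4 Corralling using races

### 4.1 Algorithm and the main result

The algorithm maintains a level $\theta$, which is a lower estimate of $\mu^*$. All plays take place in *races*.

A race at level $\theta$ and accuracy $\epsilon$ has a set of entrants. Each entrant $e$ is a copy of a base algorithm with an integer *allowance* $a_e\ge1/\epsilon$. The *length* of the race is $\ell=\sum_ea_e$. If $e$ has been played $s_e$ times in this race and has earned $S_e$, its index is $(S_e+\epsilon a_e)/s_e$, or $+\infty$ if $s_e=0$. Before each round, the race is *aborted* if all indices are below $\theta-\epsilon$. Otherwise an entrant of largest index is played. The race is *completed* after $\ell$ rounds.

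Let $b=256/(1-\beta)$ and $D=\lceil2^{1/(1-\beta)}\rceil$, and fix $\delta\in(0,1/(4D^2)]$. Set
$$\epsilon_m=2^{-m},\qquad n_{j,m}=\lceil n_j(\epsilon_m/b)\rceil,\qquad N_m(B)=\sum_{j\in B}n_{j,m},$$
$$\phi(N)=N\log(1+T/N),\qquad\psi(N)=\phi(N)+N\log(1/\delta),\qquad\phi(0)=0 .$$

---

**Algorithm 1** (play stops after round $T$)

*Start.* Set $A=\{1,\dots,K\}$ and $\theta=0$. Create one *resident* copy of each base algorithm.

For $m=0,1,2,\dots$, run the following phase. All races use the current $\theta$ and accuracy $\epsilon_m$.

1. *Window.* Let $d$ maximize $n_{j,m}$ over $j\in A$, with ties going to the largest index. Race the resident of $\mathcal A_d$ alone, with allowance $W_m=\lceil\psi(N_m(A))/\delta\rceil+T\cdot\mathbf 1\{|A|=1\}$. If the race is completed with average reward $x$, set $\theta\leftarrow\max\{\theta,x-\epsilon_m\}$ and $B=A\setminus\{d\}$. Otherwise set $B=A$.
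2. *Group race.* Let $L=\lceil2\psi(N_m(B))/N_m(B)\rceil$. Hold one race among $L$ fresh copies of each $\mathcal A_j$, $j\in B$, with allowances $n_{j,m}$. If it is completed with average reward $x$, set $\theta\leftarrow\max\{\theta,x-\epsilon_m\}$.
3. *Trials.* For each $j\in B$, hold $L$ races, each with a single fresh copy of $\mathcal A_j$ and allowance $n_{j,m}$. Remove $j$ from $A$ if at least half are aborted.
4. If $A$ is empty, or if $N_m(A)\ge T$ held when the phase began, return to *Start*.

---

Elimination with a confidence level that depends on the phase follows Auer and Ortner (2010). Letting that level depend on the whole active set follows Audibert and Bubeck (2009) and Lattimore (2018). Karnin, Koren and Somekh (2013) also estimate the best value separately to avoid a union bound. Repeated copies appear in Arora et al., and the use of short independent runs against heavy tails goes back to Luby, Sinclair and Zuckerman (1993).

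The new ingredient is the window. The most expensive active algorithm is exempt from copying as long as its resident keeps up with the level. If that algorithm is $\mathcal A_{i^*}$, its copies are paid for by regret that its resident has already incurred. Otherwise, copying $\mathcal A_{i^*}$ costs no more than handling some other active algorithm. This is why the overhead below does not involve $\bar R_{i^*}$. Define
$$H(T)=\sum_{m\ge0}2^{-m}\,\phi\Big(\sum_{i\ne i^*:\ \Delta_i\le2^{-m}}n_i(2^{-m})\Big).$$

**Theorem 4.1.** *Suppose that (1) holds for $i=i^*$ and $t\le T$. The other base algorithms may violate their promises, and their gaps may be zero. Then Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le c\,\mathbb E[R_{i^*}(T)]+c\,\frac{\log(1/\delta)}{\delta}\,H(T).$$
*If $\bar R_1\le\dots\le\bar R_K$ pointwise, the coefficient of $\mathbb E[R_{i^*}(T)]$ can be replaced by $1+c\delta$. Moreover,*
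$$H(T)\le c\Big(\sum_{i\ne i^*}\bar R_i(T)^2\Big)^{1/2},\tag{5}$$
*and, if all gaps are positive,*
$$H(T)\le c\sum_{i\ne i^*}\Delta_in_i(\Delta_i)\log\Big(2+\frac T{n_i(\Delta_i)}\Big).\tag{6}$$

The promises $\sqrt{k_it}$ are ordered after relabeling. For every fixed $\gamma>0$, a suitable constant $\delta$ therefore gives
$$\mathbb E[R(T)]\le(1+\gamma)\,\mathbb E[R_{i^*}(T)]+O\bigg(\min\Big\{\sum_{i\ne i^*}\frac{k_i}{\Delta_i}\log\Big(2+\frac{T\Delta_i^2}{k_i}\Big),\ \sqrt{T\sum\nolimits_{i\ne i^*}k_i}\Big\}\bigg).\tag{7}$$

Since (1) is needed only up to time $T$, inequality (7) applies to arbitrary regret bounds $\bar R_i$, with $k_i=\max\{1,\max_{t\le T}\bar R_i(t)^2/t\}$. In this notation, the gap term in Theorem 5.2 of Arora et al. is $k_i\log^5T/\Delta_i$. The promises $\sqrt{k_it\log(8t)}$ give the fourth row of the table.

### 4.2 Tightness of the bounds

By Theorems 3.1 and 3.2(a), the coefficient of $\log T$ in (6) is optimal up to the constant $c$, for every promise and every gap.

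For the worst case, let $\mathcal A_i$ be Tsallis-INF on $k_i$ arms, whose expected regret is at most $4\sqrt{k_it}+1$ at all times (Zimmert and Seldin, 2021). Then (7) is $O(\sqrt{T\sum_ik_i})$. This matches the lower bound $\Omega(\min\{T,\sqrt{T\sum_ik_i}\})$ of Auer et al. (2002), which holds even with direct access to all arms.

Arora et al. show that their UCB rule fails with a single copy of each base algorithm. In fact, every corralling algorithm needs many copies.

**Theorem 4.2.** *Let $K=2$ and $\bar R_i(t)=\sqrt{kt}$. Suppose a corralling algorithm starts at most $J$ copies of $\mathcal A_2$. For every integer $n\in[k,T/2]$, there is an instance with gap $1/4$ on which $\mathbb E[R_{i^*}(T)]\le\sqrt{kn}$ and*
$$\mathbb E[R(T)]\ge\min\{n/8,\ (k/n)^{J/2}\,T/16\}.$$

For fixed $k$ and $J$, this gives regret $\Omega(T^{2/(J+2)})$. Taking $n=\lceil\log^2T\rceil$ shows that a guarantee such as (7) requires $J=\Omega(\log T/\log\log T)$.

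## 5 Corralling using tests

We now attain the constants $C_i$. We follow the pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2022): estimate, test, and then commit or fall back. Their results concern finitely many actions with i.i.d. observations. Here the experiments range over all stopping rules, and the fallback is supplied by Theorem 4.1.

A *test* for $\mathcal A_i$ has three parts:

- a rational level $v\in(0,1)$;
- a bounded stopping rule with rational continuation probabilities, which takes at least one step and is applied to a fixed number of fresh copies;
- a positive rational *score* $\sigma$, a function of the observed rewards, with $\mathbb E_q[\sigma]\le1$ for all $q\in\mathcal Q_i(v)$.

There are countably many tests, and we fix an enumeration. The *size* of a test is the largest of its rank, its maximal number of rounds, and $\max|\log\sigma|$. Under the true $\mathcal A_i$, let $u$ be its expected number of rounds, $s$ its expected total reward, and $f=\mathbb E\log\sigma$. Its cost is $\kappa=\mu^*u-s$.

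**Lemma 5.1.** *For $i\ne i^*$ and $\eta>0$, some test for $\mathcal A_i$ has $v<\mu^*$, $f>0$ and $\kappa/f\le C_i+\eta$.*

---

**Algorithm 2** (with $r=\lceil(\log T)^{1/10}\rceil$ and $\ell=\lceil(\log T)^{1/(1-\beta)}\rceil$)

1. Run $r$ fresh copies of every base algorithm for $r^7$ rounds each. Let $\hat\mu$ be the largest average reward of a copy, and $\hat\imath$ the index of its algorithm. Run every test of size at most $r$ independently $r^6$ times. Record the empirical means $\hat u,\hat s,\hat f$, and set $\hat\kappa=\hat\mu\hat u-\hat s$.
2. For each $i\ne\hat\imath$, consider those of its tests with $v\le\hat\mu-2/r$ and $\hat f\ge3/r$. Choose one minimizing $\hat\kappa/(\hat f-2/r)$ and repeat it $\lceil\log T/(\hat f-2/r)\rceil$ times. Check that such a test exists and that the product of the scores is at least $T$.
3. Run a fresh copy of $\mathcal A_{\hat\imath}$ for $\ell$ rounds. Check that its average reward is at least $\hat\mu-3/(2r)$.
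4. If all checks succeed, play this copy until the end. Otherwise run Algorithm 1, with parameter $T$ and $\delta=1/(4D^2)$, in the remaining rounds.

---

**Theorem 5.2.** *Algorithm 2 is consistent. On every instance, as $T\to\infty$,*
$$\mathbb E[R(T)]\le(1+o(1))\,\mathbb E[R_{i^*}(T)]+\Big(\sum_{i\ne i^*}C_i+o(1)\Big)\log T .$$
*If $\mathbb E[R_{i^*}(T)]=O(\log T)$, then $\mathrm{Reg}_i(T)/\log T\to C_i$ for every $i\ne i^*$.*

## 6 Conclusion

Expected regret bounds suffice to corral stochastic bandit algorithms at the optimal gap-dependent and worst-case rates. For binary rewards, the program (4) gives the exact asymptotic cost.

Our results have some limits. Both algorithms use the horizon, and neither addresses adversarial rewards. The constants of Algorithm 1 are not optimized, and Algorithm 2 is not meant to be computationally efficient. The lower bounds concern corralling algorithms that know only the promises. When the same bounds $\bar R_i$ are known to hold with high probability, the methods of Cutkosky et al. (2020) and Kao et al. (2022) can use that extra information.

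## A Proofs from Section 3

Write $P(h)$ and $Q(h)$ for the probabilities that the reward stream begins with $h$ under $p$ and $q$. A nonzero plan $w$ defines a bounded randomized stopping time $\tau\ge1$: after seeing $hx$, continue with probability $w(hx)/(w(h)p(x|h))$. Conversely, each such stopping time defines a plan with $w(\emptyset)=1$. By the chain rule,
$$\mathrm{cost}(w)=w(\emptyset)\,\mathbb E_p\sum_{s\le\tau}(\mu^*-X_s)\ge w(\emptyset)\Delta_i\mathbb E_p\tau,\qquad I(w,q)=w(\emptyset)\,\mathbb E_p\log\frac{P(X_{1:\tau})}{Q(X_{1:\tau})}.$$
Consequently,
$$Q'(h)\ge e^{-\eta|h|}Q(h)\ \text{ for all }h\quad\Longrightarrow\quad I(w,q')\le I(w,q)+\eta\,\mathrm{cost}(w)/\Delta_i .\tag{8}$$

### A.1 Proof of Theorem 3.1

It suffices to consider a sequence of horizons along which $\mathrm{Reg}_i(T)/\log T\to\lambda<\infty$. Fix small $a,\eta>0$ and let $n=\lceil T^a\rceil$. Stop the game when copies of $\mathcal A_i$ have been played $n$ times in total, or at round $T$. Let $\mathcal E$ be the event that they are played fewer than $n$ times. By Markov's inequality, $\mathbb P[\mathcal E]\ge1-\mathrm{Reg}_i(T)/(\Delta_in)\to1$.

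Let $w_T(h)$ be the expected number of plays, in the stopped game, of a copy of $\mathcal A_i$ with history $h$. Each play at $hx$ follows a distinct play at $h$ with reward $x$. Hence $w_T$ is a plan, and $\mathrm{cost}(w_T)\le\mathrm{Reg}_i(T)$.

Take $q\in\mathcal Q_i(\mu^*)$ with witness $\mu$. Let $q'$ describe the stream obtained from a $q$-stream by replacing each reward with $1$, independently with probability $1-e^{-\eta}$. Its conditional means are at most $\mu'=1-e^{-\eta}(1-\mu)$. Its expected regret against $\mu'$ is $e^{-\eta}$ times that of $q$ against $\mu$. Also $Q'(h)\ge e^{-\eta|h|}Q(h)$.

Define $q''(h)=q'(h)$ for $|h|<n$, and $q''(h)=\mu'$ otherwise. Replace $\mathcal A_i$ by an algorithm realizing $q''$ with best mean $\mu'$. In the new instance, this algorithm satisfies (1), has expected regret at most $n$, and is the best one. All gaps are at least $\eta'=(1-e^{-\eta})(1-\mu^*)$. Consistency gives, for large $T$ and uniformly in $q$,
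$$\mathbb P''[\mathcal E]\le\frac{T^a(1+n)}{\eta'(T-n)}\le T^{3a-1}.$$

By the chain rule, the relative entropy between the observations in the two stopped games is $I(w_T,q'')=I(w_T,q')$. Data processing, as in Garivier, Ménard and Stoltz (2019), gives for large $T$
$$I(w_T,q')\ge\mathbb P[\mathcal E]\log\frac1{\mathbb P''[\mathcal E]}-\log2\ge(1-4a)\log T .$$
By (8), $I(w_T,q)\ge(1-4a)\log T-\eta\,\mathrm{Reg}_i(T)/\Delta_i$ for all $q\in\mathcal Q_i(\mu^*)$. The right side is positive for small $a,\eta$, and dividing $w_T$ by it gives a feasible plan in (4). Therefore $C_i\le\lambda/(1-4a-\eta\lambda/\Delta_i)$. Let $a,\eta\to0$. ∎

### A.2 Proof of Theorem 3.2

Write $\Delta=\Delta_i$.

*Lower bounds.* Here $p\equiv\mu_i$. For $\nu>0$, let $q$ describe a stream that starts with mean $\mu_i$. Before each step, with probability $1-e^{-1/\nu}$, it switches permanently to mean $\mu^*$. Then $Q(h)\ge e^{-|h|/\nu}P(h)$, and the expected regret at time $t$ is
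$$\Delta\sum_{s\le t}e^{-s/\nu}\le\Delta\nu(1-e^{-t/\nu}).\tag{9}$$
If $q\in\mathcal Q_i(\mu^*)$, then (8) and $I(w,p)=0$ give $1\le I(w,q)\le\mathrm{cost}(w)/(\nu\Delta)$ for every feasible $w$. So $C_i\ge\Delta\nu$.

For (a), take $\nu=n_i(\Delta)$. Then (9) is at most $\Delta\min\{t,\nu\}\le\bar R_i(t)$. For (b), take $\nu=c_\star k/\Delta^2$. Since $1-e^{-x}\le\sqrt{x/c_\star}$, (9) is at most $\sqrt{kt}$.

*Upper bound in (a).* The value $C_i$ depends only on $p$, $\mu^*$ and $\bar R_i$. Pair $\mathcal A_i$ with a one-armed algorithm of mean $\mu^*$. Theorem 4.1, whose proof does not use this section, shows that Algorithm 1 with $\delta=1/(4D^2)$ is consistent. It also bounds its regret on this instance by $c\Delta n_i(\Delta)\log(2+T)$. Now apply Theorem 3.1.

*Upper bound in (b).* Let $x_\star$ attain the minimum defining $c_\star$, and fix a small $\eta>0$. Set
$$\Lambda=c_\star k/\Delta,\qquad y_\star=x_\star\Lambda,\qquad n=\lceil(1+\eta)y_\star/\Delta\rceil,\qquad Z=\Lambda(1-e^{-x_\star})=\sqrt{ky_\star/\Delta}.$$
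Draw $Y$ with density $e^{-y/\Lambda}/Z$ on $(0,y_\star)$. Then $\mathbb EY=\alpha\Lambda$ for an absolute constant $\alpha>0$. Run one copy until its shortfall reaches $Y$, or for $n$ steps if that comes first. The resulting plan $w$ has $\mathrm{cost}(w)\le\alpha\Lambda+1$.

Let $V$ be the largest shortfall of the stream over times $0,\dots,n$. Under $p$, (3) gives
$$\mathbb P_p[V<y_\star]\le e^{-2\eta^2y_\star^2/n}=e^{-\Omega(\eta^2k)}.$$
Let $q\in\mathcal Q_i(\mu^*)$ have witness $\mu$. Under $q$, the shortfall is at most the nondecreasing process $\sum_{s\le t}(\mu-q(X_{1:s-1}))$ plus a martingale whose increments have variance at most $1/4$. By Doob's inequality,
$$\mathbb E_qV\le\sqrt{kn}+\sqrt n\le(1+\eta+o(1))Z .$$
Put $G(y)=\mathbb P_q[V\ge y]$. Then $\mathbb E[G(Y)e^{Y/\Lambda}]\le\mathbb E_qV/Z$, so Jensen's inequality gives $\mathbb E\log(1/G(Y))\ge\alpha-\eta-o(1)$.

Given $Y$, the event $\{V\ge Y\}$ is determined by the stopped stream, and it has probability $1-o(1)$ under $p$. Data processing yields
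$$I(w,q)\ge(1-o(1))\,\mathbb E\log(1/G(Y))-o(1)\ge\alpha-\eta-o(1).$$
All $o(1)$ terms depend only on $k$ and $\eta$. Rescaling $w$ gives $C_i\le(\alpha\Lambda+1)/(\alpha-\eta-o(1))$. Let $k\to\infty$ and then $\eta\to0$. ∎

## B Proofs from Section 4

Write $R^*=\mathbb E[R_{i^*}(T)]$ and $\lambda=\log(1/\delta)$. The functions $\phi$ and $\psi$ are increasing, concave and zero at zero. Hence they are subadditive, and $\psi(uN)\le u\psi(N)$ for $u\ge1$, and likewise for $\phi$. Also $\phi\le T$ and $\psi(N)\ge\lambda N\ge N$. By (2) and the definition of $L$,
$$n_{j,m}\ge b^2/\epsilon_m^2,\qquad n_{j,m+1}\le Dn_{j,m},\qquad 2\psi(N_m(B))\le LN_m(B)\le3\psi(N_m(B)).$$

For the analysis, we let the phase in progress at round $T$ run to its end, skipping steps 2 and 3 if $B=\emptyset$. We also let every copy of $\mathcal A_{i^*}$ play its best arm after its $T$-th step. Neither convention affects the first $T$ rounds. Now (1) holds for $i^*$ at all times, and a copy of $\mathcal A_{i^*}$ has expected lifetime pseudo-regret at most $R^*$.

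### B.1 Auxiliary lemmas

Call a fresh copy of $\mathcal A_{i^*}$ in phase $m$ *sound* if the partial sums of its reward stream satisfy $S_s\ge s(\mu^*-\epsilon_m)-\epsilon_mn_{i^*,m}$ for all $s$. The index of a sound copy never falls below $\mu^*-\epsilon_m$.

**Lemma B.1.** *A fresh copy of $\mathcal A_{i^*}$ is sound with probability at least $15/16$.*

*Proof.* Let $\epsilon=\epsilon_m$ and $n=n_{i^*,m}$. We have $s\mu^*-S_s=R_{i^*}(s)+\zeta_s$. If the copy is not sound, one of these two terms exceeds $\epsilon(s+n)/2$ for some $s$. For $\zeta_s$, this has probability at most $e^{-2b^2}\le1/32$ by (3).

For $R_{i^*}(s)$, take the least integer $u\ge0$ with $s\le2^un$. Then $R_{i^*}(2^un)\ge\epsilon2^un/4$. By Markov's inequality, the probability that this holds for some $u$ is at most
$$\sum_{u\ge0}\frac{4\bar R_{i^*}(2^un)}{\epsilon2^un}\le\frac4b\sum_{u\ge0}2^{-(1-\beta)u}\le\frac8{b(1-\beta)}=\frac1{32}.\qquad∎$$

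**Lemma B.2.** *Consider a race of length $\ell$, level $\theta$ and accuracy $\epsilon$.*

*(a) If it lasts at least $s$ rounds, its first $s$ rounds earn at least $s\theta-3\epsilon\ell$.*

*(b) If $\theta\le\mu^*$ and some entrant is sound, it is completed with average reward at least $\mu^*-3\epsilon$.*

*(c) If $\theta\le\mu^*$, there is a single entrant, and the race is aborted, then its shortfall exceeds $\epsilon\ell$.*

*Proof.* Suppose that each of the first $s$ plays had index at least $v$, where $v\le1$. The index of entrant $e$ just before its last play gives $S_e\ge(s_e-1)v-\epsilon a_e\ge s_ev-2\epsilon a_e$. The last bound is trivial if $s_e=0$. So the total reward is at least $sv-2\epsilon\ell$. Take $v=\theta-\epsilon$ for (a) and $v=\mu^*-\epsilon$ for (b). For (c), an abort after $s$ rounds means $S_e+\epsilon\ell<s(\theta-\epsilon)\le s\mu^*$. ∎

### B.2 Proof of Theorem 4.1

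Suppose first that $N_0(\{1,\dots,K\})\ge T$. The first window cannot be aborted, since $\theta=0$, so it fills the horizon. If $d=i^*$, the regret is $R^*$. Otherwise $\sum_{j\ne i^*}n_{j,0}\ge T/2$, and the term $m=0$ gives $T\le cH(T)$. From now on assume $N_0(\{1,\dots,K\})<T$.

We analyze the first *attempt*, meaning the phases before the first return to *Start*. Let $A_m,\theta_m,\mathcal F_m$ be the active set, the level and the history at the start of phase $m$. Let $d_m,B_m$ be the values of $d,B$ in that phase. Step 4 ensures $N_m(A_m)\le DT$, so the number of phases is bounded and all sums below are finite.

Phase $m$ *fails* if $B_m\ne\emptyset$ and at least one of the following occurs:

- the level at its end exceeds $\mu^*$;
- $i^*$ is removed;
- $i^*\in B_m$, and the group race is not completed with average at least $\mu^*-3\epsilon_m$.

If $B_m=\emptyset$, the window has exhausted the horizon. Phase $m$ is *clean* if it belongs to the first attempt, begins before $T$ rounds have been played, and no earlier phase failed. Let $\chi_m$ indicate this event. In a clean phase, $i^*\in A_m$ and $g_m:=\mu^*-\theta_m\ge0$.

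Put $M_m=N_m(A_m\setminus\{i^*\})$ and
$$U_m=\chi_m\epsilon_m\psi(M_m),\qquad Y_m=\chi_m(g_m+\epsilon_m)\psi(N_m(B_m)),\qquad Z_m=\chi_m(g_m+\epsilon_m)\psi(M_m).$$
If phase $m$ is clean and $d_m=i^*$, let $G_m$ be the shortfall of its window and set $\xi_m=G_m\mathbf 1\{G_m\ge\epsilon_mW_m\}$. Otherwise set $\xi_m=0$. Let $\mathcal U,\mathcal Y,\mathcal Z,\Xi$ be the expected sums over $m$ of $U_m,Y_m,Z_m,\xi_m$. Finally, let
$$F_m=\min\Big\{DT,\sum_{j\ne i^*:\ \Delta_j\le24\epsilon_m}n_{j,m}\Big\},\qquad\Psi=\sum_m\epsilon_m\psi(F_m).$$

**Step 1: failures are rare.** Consider a clean phase. The window and the group race both have length at least $\psi(\epsilon_m^{-2})$. By (3), each is completed with average above $\mu^*+\epsilon_m$ with conditional probability at most
$$\exp\big(-\epsilon_m^2\psi(\epsilon_m^{-2})\big)\le\delta\epsilon_m^{-2}/T .$$
For the window, this can cause a failure only if $|A_m|\ge2$, in which case $B_m$ is surely nonempty. Whenever $B_m\neq\emptyset$, we have $N_m(B_m)\ge\epsilon_m^{-2}$.

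Outside these two events, the level stays at most $\mu^*$. By Lemma B.2(b), a failure then requires $i^*\in B_m$, and that either none of its copies in the group race is sound or at least half of its trial copies are not sound. By Lemma B.1, given the history up to the end of the window, this has probability at most
$$16^{-L}+2^L16^{-L/2}\le2e^{-L/2}\le2\delta N_m(B_m)/T .$$
Therefore, on $\{\chi_m=1\}$,
$$\mathbb P[\text{phase }m\text{ fails}\mid\mathcal F_m]\le\frac{4\delta}T\,\mathbb E[N_m(B_m)\mid\mathcal F_m].\tag{10}$$

A clean phase that does not fail lasts at least $N_m(A_m)$ rounds. Indeed, either its window is completed, or $B_m=A_m$ contains $i^*$ and its group race is completed. This has two consequences. First, a return to *Start* within the horizon requires a failure. Second, $\sum_m\chi_mN_m(B_m)\le T+DT$, where $DT$ accounts for the last clean phase. By (10), such a return has probability at most $4\delta(1+D)\le5D\delta\le5/16$.

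After a return, the algorithm is a new run over fewer rounds, so its conditional expected regret is at most $\mathbb E[R(T)]$. Let $\Gamma$ be the expected shortfall of the first attempt within the horizon. Then
$$\mathbb E[R(T)]\le\frac{\Gamma}{1-5D\delta}\le(1+8D\delta)\,\Gamma .\tag{11}$$

**Step 2: the cost of an attempt.** The rounds given to the resident of $\mathcal A_{i^*}$ contribute at most $R^*$ to $\Gamma$. We bound all other races pathwise, using Lemma B.2(a).

In a clean phase, the group race and the trials have total length at most $6\psi(N_m(B_m))$. Their shortfall is thus at most $18Y_m$.

If $d_m\ne i^*$, then $|A_m|\ge2$ and $N_m(A_m)\le2M_m$. So $W_m\le4\psi(M_m)/\delta$, and the window has shortfall at most $12Z_m/\delta$.

Now suppose that a clean phase $m$ fails. All later phases of the attempt have level at least $\theta_m$. The races in each of them have total length at most $T+(2/\delta+6)\psi(DT)\le cT\lambda/\delta$. Since $\sum_{m'>m}\epsilon_{m'}=\epsilon_m$, their total shortfall within the horizon is at most
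$$Tg_m+c\,\epsilon_mT\lambda/\delta\le c\,(g_m+\epsilon_m)\,T\lambda/\delta .$$
By (10) and $\lambda N\le\psi(N)$, the expected contribution is at most $c\,\mathbb EY_m$. Altogether,
$$\Gamma\le R^*+c\,\mathcal Y+\frac{12}\delta\sum_m\mathbb E\big[Z_m\mathbf 1\{d_m\ne i^*\}\big].\tag{12}$$

**Step 3: phases with a low level.** Say that a clean phase *lags* if $g_m>8\epsilon_m$. Phase $0$ does not lag. If phase $m$ is clean and $i^*\in B_{m-1}$, the previous group race ensures $g_m\le4\epsilon_{m-1}=8\epsilon_m$. So a lag implies that $d_{m-1}=i^*$ and that the previous window was completed. The update of the level then gives
$$G_{m-1}/W_{m-1}\ge g_m-2\epsilon_m\ge\max\{\epsilon_{m-1},\ (g_m+\epsilon_m)/2\}.$$
In particular $\xi_{m-1}=G_{m-1}$. Also $\psi(N_m(A_m))\le D\psi(N_{m-1}(A_{m-1}))\le D\delta W_{m-1}$. Hence, in a lagging phase,
$$\max\{Y_m,Z_m\}\le2D\delta\,\xi_{m-1},\qquad U_{m+1}\le DZ_m\le2D^2\delta\,\xi_{m-1}.\tag{13}$$

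**Step 4: the other clean phases.** Suppose phase $m$ is clean and does not lag. Then $Z_m\le9U_m$.

If $d_m\ne i^*$, or if the window is completed, then $N_m(B_m)\le2M_m$ and $Y_m\le18U_m$. Otherwise the resident of $\mathcal A_{i^*}$ was aborted. Lemma B.2(c) then gives $\xi_m\ge\epsilon_mW_m$, so $Y_m\le9\delta\xi_m$. In both cases,
$$Y_m\le18U_m+9\delta\xi_m .\tag{14}$$

Call $j\in A_m$ *far* if $\Delta_j>12\epsilon_m$. Then $\mu_j<\theta_m-4\epsilon_m$. By Lemma B.2(a) and (3), a window or a trial of $\mathcal A_j$ is completed with conditional probability at most $e^{-2b^2}$. To survive the phase, $j$ must complete its window or more than half of its trials. By Markov's inequality, this has probability at most $3e^{-2b^2}\le1/D$.

Let $V$ be the sum of $n_{j,m+1}$ over the far survivors. Then $\mathbb E[V\mid\mathcal F_m]\le M_m$. If phase $m+1$ is clean, then $M_{m+1}\le F_{m+1}+V$. Subadditivity and Jensen's inequality give
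$$\mathbb E[U_{m+1}\mid\mathcal F_m]\le\epsilon_{m+1}\psi(F_{m+1})+U_m/2 .\tag{15}$$

**Step 5: charging the resident.** We have $U_0=\psi(F_0)$. Summing (13) and (15) gives $\mathcal U\le2\Psi+4D^2\delta\,\Xi$. With (13), (14) and $D\ge4$, this yields
$$\max\{\mathcal Y,\mathcal Z\}\le18\,\mathcal U+(9+2D)\delta\,\Xi\le36\Psi+74D^2\delta\,\Xi .\tag{16}$$

Let $\rho_m$ be the pseudo-regret of the resident of $\mathcal A_{i^*}$ in phase $m$, so that $\mathbb E\sum_m\rho_m\le R^*$. In a clean phase with $d_m=i^*$, let $\zeta_s$ be the noise in the shortfall of the window. Then
$$\xi_m\le2(G_m-\epsilon_mW_m/2)_+\le2\rho_m+2\sup_{s\ge0}(\zeta_s-\epsilon_ms/2).$$
By (3), the supremum has conditional mean at most $1/(4\epsilon_m)$. Hence $\Xi\le2R^*+\sum_m\mathbb E[\chi_m]/(2\epsilon_m)$.

For $m\ge1$, $\chi_m=1$ implies $B_{m-1}\ne\emptyset$, so $\chi_m/(2\epsilon_m)\le Y_{m-1}/b^2$. Since $K\ge2$, also $1/2\le Y_0/b^2$. Thus $\Xi\le2R^*+2\mathcal Y/b^2$. Substituting (16), with $b\ge512$ and $D^2\delta\le1/4$, gives $\Xi\le3R^*+\Psi$. Therefore
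$$\max\{\mathcal Y,\mathcal Z\}\le c(\Psi+\delta R^*).$$
By (11) and (12), $\mathbb E[R(T)]\le cR^*+c\Psi/\delta$.

If the promises are ordered, then $d_m=\max A_m$. The clean phases with $d_m\ne i^*$ then form an initial segment, and by Step 3 none of them lags. Summing (15) over this segment bounds the sum in (12) by $18\Psi$. So $\mathbb E[R(T)]\le(1+c\delta)R^*+c\Psi/\delta$.

**Step 6: evaluating the sums.** For $N\le DT$ we have $N\le\phi(N)/\log(1+1/D)$, so $\psi(F_m)\le c\lambda\phi(F_m)$. Put $m'=\max\{m-5,0\}$. Then $\Delta_j\le24\epsilon_m$ implies $\Delta_j\le\epsilon_{m'}$, and (2) gives $n_{j,m}\le c\,n_j(\epsilon_{m'})$. Each $m'$ arises at most six times. Hence $\Psi\le c\lambda H(T)$, which proves the two regret bounds.

For (5), let $k=\sum_{i\ne i^*}\bar R_i(T)^2/T$. If $\epsilon_m\ge\sqrt{k/T}$, then $n_i(\epsilon_m)\le T$ for $i\ne i^*$. Since $\bar R_i(t)^2/t$ is nondecreasing, $\sum_{i\ne i^*}n_i(\epsilon_m)\le k/\epsilon_m^2$. Using $\phi(N)\le4N^{3/4}T^{1/4}$, the $m$-th term of $H(T)$ is at most $4k^{3/4}T^{1/4}\epsilon_m^{-1/2}$. For smaller $\epsilon_m$, the term is at most $\epsilon_mT$. Both geometric sums are $O(\sqrt{kT})$.

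For (6), subadditivity gives $H(T)\le\sum_{i\ne i^*}\sum_{m:\,\epsilon_m\ge\Delta_i}\epsilon_m\phi(n_i(\epsilon_m))$. With $u=\epsilon_m/\Delta_i\ge1$ and $n=n_i(\Delta_i)$, (2) yields
$$\epsilon_m\phi(n_i(\epsilon_m))\le\frac{\Delta_in}u\big(\log(2+T/n)+2\log u\big).$$
The values of $u$ form a geometric progression with ratio $2$, and summing gives (6). ∎

### B.3 Proof of Theorem 4.2

Let $\mathcal A_1$ have one Bernoulli arm of mean $1/2$. In the first instance, $\mathcal A_2$ has one Bernoulli arm of mean $1/4$. If the regret there is at least $n/8$, we are done. Otherwise, with probability at least $1/2$, copies of $\mathcal A_2$ are played at most $n$ times in total.

In the second instance, $\mathcal A_2$ has Bernoulli arms of means $1/4$ and $3/4$. With probability $\pi=\sqrt{k/n}$, a copy plays the worse arm for its first $n$ steps. At all other times it plays the better arm. Its expected regret is $\pi\min\{t,n\}/2\le\sqrt{k\min\{t,n\}}$.

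With probability $\pi^J$, all $J$ potential copies begin on the worse arm. The two games can then be coupled to agree until some copy takes step $n+1$. So, with probability at least $\pi^J/2$, the suboptimal algorithm $\mathcal A_1$ is played at least $T/2$ times. The regret is at least $\pi^JT/16$. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.1

By Theorem 3.2(a), $C_i$ is finite. Fix a small $\eta'>0$ and a feasible plan $w$ with cost below $C_i+\eta'$. Round its positive continuation probabilities up to nearby rationals. This increases $w$ pointwise, so it remains feasible, and its cost stays below $C_i+\eta'$.

The pairs consisting of $q$ and a witness form a compact set in the product topology. So the sets $\mathcal Q_i(v)$ are compact and decrease to $\mathcal Q_i(\mu^*)$ as $v\uparrow\mu^*$. The function $I(w,\cdot)$ is lower semicontinuous. Hence there is a rational $v\in(0,\mu^*)$ with $I(w,q)\ge1-\eta'$ on $\mathcal Q_i(v)$.

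Apply the stopping rule of $w_1=w/w(\emptyset)$ to $J$ fresh copies. Let $N(h,x)$ count the plays at history $h$ with reward $x$, so that $\mathbb EN(h,x)=Jw_1(h)p(x|h)$. Following Wasserman, Ramdas and Balakrishnan (2020), set
$$\mathcal L(q)=\prod_{h,x}q(x|h)^{N(h,x)},\qquad\sigma_0=\frac{\mathcal L(p)}{\sup_{q\in\mathcal Q_i(v)}\mathcal L(q)}.$$
The denominator is positive, because the constant function $\mu^*$ lies in $\mathcal Q_i(v)$. For $q\in\mathcal Q_i(v)$ we have $\mathbb E_q\sigma_0\le\mathbb E_q[\mathcal L(p)/\mathcal L(q)]\le1$.

Write $\mathbb E\log\mathcal L(p)=-J\mathcal H$, where $\mathcal H$ is finite and does not depend on $J$. Fix $a\in(0,1)$. With probability tending to one as $J\to\infty$, all the finitely many counts satisfy $N(h,x)\ge(1-a)\mathbb EN(h,x)$. On that event, simultaneously for all $q$,
$$-\log\mathcal L(q)\ge(1-a)J\big(\mathcal H+I(w_1,q)\big).$$
Off that event, $-\log\mathcal L(q)\ge0$. Letting $J\to\infty$ and then $a\to0$ gives
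$$\liminf_{J\to\infty}\frac{\mathbb E\log\sigma_0}J\ge\frac{1-\eta'}{w(\emptyset)} .$$

For each outcome, choose a rational $\sigma\in[(1+\sigma_0)/4,(1+\sigma_0)/2]$. This defines a test with $f\ge\mathbb E\log\sigma_0-\log4$ and $\kappa=J\,\mathrm{cost}(w)/w(\emptyset)$. So $f>0$ for large $J$, and $\limsup_J\kappa/f\le(C_i+\eta')/(1-\eta')$. Take $\eta'$ small and then $J$ large. ∎

### C.2 Proof of Theorem 5.2

Step 1 lasts at most $2Kr^8=o(\log T)$ rounds. In step 2, each chosen test is repeated $J$ times, where $\log T/r\le J\le r\log T+1$. So steps 1–3 last a polylogarithmic number of rounds, uniformly over instances.

*Wrong commitment.* Condition on step 1. Suppose that $\hat\imath\ne i^*$ and that a test with level $v$ is chosen for $\mathcal A_{i^*}$.

- If $v\le\mu^*$, the true law of $\mathcal A_{i^*}$ lies in $\mathcal Q_{i^*}(v)$. The product of the scores has mean at most $1$, so it reaches $T$ with probability at most $1/T$.
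- If $v>\mu^*$, the threshold in step 3 exceeds $\mu^*+1/(2r)$. By (3), that check succeeds with probability at most $e^{-\ell/(2r^2)}$. This is at most $1/T$ for large $T$, since $\ell\ge\log^2T$.

So wrong commitments contribute at most $1$ to the regret. When $\hat\imath=i^*$, the copy started in step 3 contributes at most $\mathbb E[R_{i^*}(T)]$ over its whole life. Together with Theorem 4.1 for the fallback, this proves consistency.

*The good event.* Now fix an instance. The average reward $x$ of a fresh copy of $\mathcal A_{i^*}$ over $n$ steps satisfies
$$\mathbb E(\mu^*-x)_+\le e(n):=\bar R_{i^*}(n)/n+n^{-1/2}=O(n^{\beta-1}).\tag{17}$$
Let $\mathcal G$ be the event that:

- some copy of $\mathcal A_{i^*}$ in step 1 has average at least $\mu^*-2e(r^7)$;
- for every $i$, each of the $r$ copies of $\mathcal A_i$ has average at most $\mu_i+1/r$;
- all estimates $\hat u,\hat s,\hat f$ are within $1/r$ of their means.

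By (17), Markov's inequality and Hoeffding's inequality,
$$\mathbb P[\mathcal G^c]\le2^{-r}+Kre^{-2r^5}+6Kre^{-r^2/2}.$$
This decays faster than any power of $\log T$. Hence steps 1–3 contribute $o(1)$ on $\mathcal G^c$. On $\mathcal G$, for large $T$, we have $\hat\imath=i^*$, $\hat\mu\le\mu^*+1/r$ and $|\hat\mu-\mu^*|=o(1)$.

*The cost of testing.* Every test for $i\ne i^*$ has $u\ge1$ and $\kappa\ge\Delta_iu$. On $\mathcal G$,
$$|\hat\kappa-\kappa|\le(|\hat\mu-\mu^*|+2/r)\,u=o(1)\,\kappa,$$
uniformly over the tests considered. For any $\eta>0$, the test from Lemma 5.1 is eligible in step 2 once $T$ is large, and its ratio $\hat\kappa/(\hat f-2/r)$ is at most $C_i+\eta+o(1)$. The chosen test has a ratio no larger. Its repetitions therefore have expected shortfall
$$J\kappa\le(C_i+\eta+o(1))\log T+r .$$

*The fallback.* On $\mathcal G$, a chosen test satisfies $J(f-1/r)\ge J(\hat f-2/r)\ge\log T$. By Chebyshev's inequality, its check fails with probability at most $r^4/J\le r^5/\log T=o(1)$. The threshold in step 3 is at most $\mu^*-1/(2r)$, so by (17) that check fails with probability at most $2r\,e(\ell)=o(1)$. Thus Algorithm 1 is called with probability $o(1)$. By Theorem 4.1, it contributes $o(\mathbb E[R_{i^*}(T)]+\log T)$.

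Adding these terms and letting $\eta\to0$ proves the regret bound. The same terms give
$$\mathrm{Reg}_i(T)\le(C_i+o(1))\log T+o(\mathbb E[R_{i^*}(T)]),$$
and Theorem 3.1 supplies the matching lower bound. ∎
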